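\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{ntheorem}
\theoremseparator{:}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{nonumberplain}
\theorembodyfont{\normalfont}
\newtheorem{proof}{Proof}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\boldsymbol{\theta}}

\begin{document}

\title{Sizing Classical Shadows for Federated Unlearning via Random Masking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node that must later forget a quantum state can keep a classical shadow of it. Ding, Huang, and Xing showed that the number of snapshots needed to estimate the output, gradient, and Hessian of a quantum neural network (QNN) scales as $4^{m}$, where $m$ is the size of the backward light cone. Their proof quotes a variance bound for classical shadows, whose standard derivation computes the joint moments of all pairs of Pauli strings. We give a self-contained proof that involves no such pairs. If each qubit of a measurement record is masked with probability $1/4$, what remains is one measurement of a uniformly random Pauli string, and the snapshot is the average over the masks of the estimator for that measurement. Unbiasedness and the variance bound then take one line each, and $4^{m}$ appears as the number of Pauli strings. We recover the theorem for the same measurements and the same estimator, with the explicit constant 26.
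\end{abstract}

\begin{IEEEkeywords}
Classical shadows, federated unlearning, quantum neural networks, sample complexity, conditional expectation.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

Training a quantum neural network (QNN) uses up the states it learns from, so these states are gone when a deletion request arrives. The SHADE scheme of Ding, Huang, and Xing~\cite{Ding2026} therefore keeps a classical shadow~\cite{Huang2020} of each state, a list of snapshots from random single-qubit Pauli measurements. The shadows supply the derivatives for a Newton step that removes the deleted data. The main theorem of~\cite{Ding2026} says how many snapshots suffice. Their number is proportional to $4^{m}$ for a backward light cone of $m$ qubits, however wide the circuit is.

The work behind this theorem lies in a result that its proof quotes. Huang, Kueng, and Preskill~\cite{Huang2020} showed that one snapshot estimates an $m$-qubit observable $A$ with variance at most $4^{m}\|A\|^{2}$. They compute the joint moment of every pair of Pauli strings, regroup the resulting double sum into squares of operators, and bound these by a weighted Cauchy--Schwarz inequality. The analysis of real classical shadows takes the same route~\cite{West2025}. Sack \emph{et al.}~\cite{Sack2022} obtain the $4^{m}$ rate for the plain average of the snapshots, and Basheer \emph{et al.}~\cite{Basheer2022} apply their result on the light cone to estimate the outputs of shallow circuits. These works change how snapshots are combined and used, but they still need a bound on the variance of one snapshot. That variance is awkward to compute because a snapshot reports on $2^{m}$ Pauli strings at once, and the reports are correlated.

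An experiment that reports on one string has no such correlations. It draws a random Pauli string, measures it, and rescales the outcome, as in direct fidelity estimation~\cite{Flammia2011,daSilva2011}. The outcome squares to one, so the second moment does not even depend on the state. Our observation is that a snapshot is exactly a conditional expectation of this simpler estimator, with the string drawn uniformly. By the Rao--Blackwell principle~\cite{Blackwell1947}, the snapshot has the same mean and no larger variance. Its own variance never has to be computed.

This paper contributes the following.
\begin{itemize}
\item We couple a snapshot to a single uniformly random Pauli measurement by masking each qubit with probability $1/4$. The coupling yields unbiasedness and the variance bound together.
\item We deduce Theorem~1 of~\cite{Ding2026} with an explicit constant. The proof assumes no result on classical shadows, and its only tail bound is Chebyshev's inequality.
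\end{itemize}

\section{System Model and Problem Formulation}
\label{sec:system}

\subsection{System Model}
\label{subsec:model}

We adopt the model of~\cite{Ding2026}. The nodes together hold a nonempty finite dataset $\mathcal{D}$ of $n$-qubit states. A QNN is a circuit $U(\bth)$ with $P\ge1$ parameters, where $\theta_j$ enters through a single gate $\exp(-i\theta_j\Gamma_j/2)$ and $\Gamma_j$ is a Pauli string. For a Hermitian $O$ with operator norm $\|O\|\le1$, its output is
\begin{equation}
    f(\psi;\bth)=\bra{\psi}O(\bth)\ket{\psi},\quad
    O(\bth)=U^{\dagger}(\bth)\,O\,U(\bth).
    \label{eq:output}
\end{equation}

To form the backward light cone $\Lambda$~\cite{Cerezo2021}, start from the support of $O$, visit the gates from last to first, and add the qubits of each gate that meets the current set. A gate that misses the current set cancels against its adjoint in Eq.~\eqref{eq:output}, so $O(\bth)$ is supported in $\Lambda$ for all $\bth$. We write $m=|\Lambda|\ge1$.

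Each state is measured on $S$ independent copies. On a copy, every qubit $q$ is measured in a basis $W_q$ drawn independently and uniformly from $\{X,Y,Z\}$, with outcome $z_q\in\{-1,+1\}$. The observed projector is $\Pi_q=(I+z_qW_q)/2$, and the snapshot is
\begin{equation}
    \hat{\rho}\;=\;\bigotimes_{q}(3\Pi_q-I)\;=\;\bigotimes_{q}\frac{I+3z_qW_q}{2}.
    \label{eq:snapshot}
\end{equation}
Every factor has trace one, so the qubits outside $\Lambda$ drop out of $\Tr[A\hat{\rho}]$ when $A$ is supported in $\Lambda$. We therefore treat such an $A$ and $\hat{\rho}$ as operators on $\Lambda$, and we let $\rho$ be the reduced state of $\ket{\psi}$ on $\Lambda$.

\subsection{Problem Formulation}
\label{subsec:problem}

The derivatives of $f$ are estimated through parameter shifts~\cite{Mitarai2018,Schuld2019}. With $\mathbf{e}_j$ the $j$-th unit vector, put
\begin{equation}
    \Delta_jF(\bth)=\tfrac12\bigl[F(\bth+\tfrac{\pi}{2}\mathbf{e}_j)-F(\bth-\tfrac{\pi}{2}\mathbf{e}_j)\bigr].
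    \label{eq:shift}
\end{equation}
The estimates of $f$, $\partial_jf$, and $\partial_j\partial_{j'}f$ are formed from the $S$ values of $\Tr[A\hat{\rho}]$, where $A$ is, respectively,
\begin{equation}
    O(\bth),\qquad \Delta_jO(\bth),\qquad \Delta_j\Delta_{j'}O(\bth).
    \label{eq:targets}
\end{equation}
The values are combined by the median of means~\cite{Nemirovsky1983,Jerrum1986}. It forms $G$ disjoint groups of $N=\lfloor S/G\rfloor$ values and returns a median of the $G$ group averages. For a failure probability $\delta\in(0,1)$, we take the usual logarithmic number of groups,
\begin{equation}
    G=\lceil\lambda\rceil,\qquad
    \lambda=\log_2\frac{|\mathcal{D}|(P+1)^{2}}{\delta}\;\ge\;2.
    \label{eq:groups}
\end{equation}
The problem is to find an $S$ for which, with probability at least $1-\delta$, no estimate errs by more than $\varepsilon$.

\section{Random Masking of Snapshots}
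\label{sec:method}

Masking is a device of the proof, and the nodes do not carry it out. Let $R=(W_q,z_q)_{q\in\Lambda}$ be the record of one copy. Toss one coin per qubit, independently of each other and of $R$, and set
\begin{equation}
    (Q_q,\sigma_q)=
    \begin{cases}
        (I,\,1) & \text{with probability } 1/4,\\
        (W_q,\,z_q) & \text{with probability } 3/4.
    \end{cases}
    \label{eq:mask}
\end{equation}
The result is one Pauli string $Q=\bigotimes_qQ_q$ and one sign $\sigma=\prod_q\sigma_q$. The odds of $1:3$ serve two purposes. They match the coefficients of $I$ and $z_qW_q$ in Eq.~\eqref{eq:snapshot}, and they make $I$, $X$, $Y$, and $Z$ equally likely on every qubit.

\section{Theoretical Analysis}
\label{sec:analysis}

\begin{proposition}\label{prop:moments}
For every state $\rho$ and every Hermitian $A$ on $\Lambda$, the variable $\Tr[A\hat{\rho}]$ has mean $\Tr[A\rho]$ and second moment at most $4^{m}\|A\|^{2}$.
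\end{proposition}

\begin{proof}
Averaging over the independent coins returns the snapshot,
\begin{equation}
    \E[\,2^{m}\sigma Q\mid R\,]=\bigotimes_{q\in\Lambda}2\Bigl(\tfrac14I+\tfrac34z_qW_q\Bigr)=\hat{\rho}.
    \label{eq:coupling}
\end{equation}
Hence $\Tr[A\hat{\rho}]=\E[\xi\mid R]$ for $\xi=2^{m}\sigma\,\Tr[AQ]$. Conditional expectation keeps the mean and does not increase the second moment, so it suffices to prove both claims for $\xi$.

The string $Q$ is uniform over the $4^{m}$ Pauli strings. Given the bases and the coins, $\sigma$ is the product of the measured values of the factors of $Q$, so it has mean $\Tr[Q\rho]$ by the Born rule. The strings form an orthogonal basis with $\Tr[Q^{2}]=2^{m}$, so $A=2^{-m}\sum_Q\Tr[AQ]\,Q$. Together with $\sigma^{2}=1$, this gives
\begin{align}
    \E[\xi]&=2^{-m}\sum_Q\Tr[AQ]\,\Tr[Q\rho]=\Tr[A\rho],
    \label{eq:mean}\\
    \E[\xi^{2}]&=\sum_Q\Tr[AQ]^{2}=2^{m}\,\Tr[A^{2}]\le4^{m}\|A\|^{2}.
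    \label{eq:second}
\end{align}
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{Ding2026}}]\label{thm:size}
Fix $\bth$, $\delta\in(0,1)$, and $0<\varepsilon\le2^{|\Lambda|}$. Let $\alpha=26$, and take
\begin{equation}
    S\;=\;\Bigl\lceil\alpha\,\frac{4^{|\Lambda|}}{\varepsilon^{2}}\,\log_2\frac{|\mathcal{D}|(P+1)^{2}}{\delta}\Bigr\rceil
    \label{eq:size}
\end{equation}
snapshots of each state, a number that does not involve $n$. With probability at least $1-\delta$, the median-of-means estimates of $f$, $\partial_jf$, and $\partial_j\partial_{j'}f$ at $\bth$ have error at most $\varepsilon$, simultaneously for every state in $\mathcal{D}$ and all $j,j'$.
\end{theorem}

\begin{proof}
The gate of $\theta_j$ equals $\cos(\theta_j/2)I-i\sin(\theta_j/2)\Gamma_j$. As a function of $\theta_j$, the operator $O(\bth)$ is thus a combination of $1$, $\cos\theta_j$, and $\sin\theta_j$, and on these functions $\Delta_j$ agrees with $\partial_j$. Since shifts commute with derivatives, the operators in Eq.~\eqref{eq:targets} have expectations $f$, $\partial_jf$, and $\partial_j\partial_{j'}f$ in $\ket{\psi}$. Each is an average of operators $\pm O(\bth')$, so it is Hermitian, is supported in $\Lambda$, and has norm at most one. By \textbf{Proposition}~\ref{prop:moments}, each snapshot estimates each target without bias and with variance at most $4^{m}$.

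Fix one target and let $r=4^{m}/\varepsilon^{2}\ge1$. From $S\ge26r\lambda$ and $G\le3\lambda/2$ we get $N\ge17r-1\ge16r$. By Chebyshev's inequality, a group average errs by more than $\varepsilon$ with probability at most $r/N\le1/16$. If the median errs by more than $\varepsilon$, then so do at least $G/2$ of the averages. The groups are independent and there are $2^{G}$ sets of groups, so this has probability at most
\begin{equation}
    2^{G}\,16^{-G/2}\;=\;2^{-G}\;\le\;\frac{\delta}{|\mathcal{D}|(P+1)^{2}}.
\end{equation}
Summing over the $|\mathcal{D}|(1+P+P^{2})\le|\mathcal{D}|(P+1)^{2}$ targets proves the claim.
\end{proof}

\textbf{Theorem}~\ref{thm:size} covers every accuracy of interest. All targets lie in $[-1,1]$, so for $\varepsilon>2^{m}\ge2$ any estimate clipped to $[-1,1]$ succeeds with certainty. The statement in~\cite{Ding2026} names no range for $\varepsilon$, but without clipping some upper limit is necessary. To see this, take $O=X_1$, the single gate with $\Gamma_1=Y_1Z_2\cdots Z_m$ and $\theta_1=\pi/2$, and the single state $\ket{0}^{\otimes m}$, so that $O(\bth)=Z^{\otimes m}$ and $f=1$. For $\varepsilon=3^{m}/2$, $\delta=3^{-m}/2$, and any fixed $\alpha$, Eq.~\eqref{eq:size} gives $S=1$ once $m$ is large. With probability $3^{-m}>\delta$ all bases are $Z$, and the only snapshot then returns $3^{m}>1+\varepsilon$.

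\section{Evaluation Against Earlier Proofs}
\label{sec:compare}

\begin{table}[t]
\centering
\caption{Steps behind the mean and the variance of one snapshot.}
\label{tab:steps}
\begin{tabular}{@{}p{0.62\columnwidth}p{0.29\columnwidth}@{}}
\toprule
\textbf{Step in \cite{Ding2026} with \cite{Huang2020}} & \textbf{This paper}\\
\midrule
Compute and invert the measurement channel & Not needed\\
Find the joint moment of each pair of strings & Not needed\\
Regroup the double sum into operator squares & Not needed\\
Bound the norms of these squares & Not needed\\
Weighted Cauchy--Schwarz, a binomial sum, and a double count & Conditioning, Eq.~\eqref{eq:coupling}\\
Orthogonality of Pauli strings & Eqs.~\eqref{eq:mean} and~\eqref{eq:second}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:steps} sets our argument beside that of~\cite{Ding2026}, with the quoted variance bound expanded into its proof in~\cite[Supplementary Proposition~3]{Huang2020}. The two arguments are related. A given set of $k$ qubits is the unmasked set with probability $3^{k}/4^{m}$, and these are the normalized Cauchy--Schwarz weights of~\cite{Huang2020}. There the inequality comes after the average over the outcomes, which first has to be evaluated for pairs of strings. Here convexity comes first, and $\sigma^{2}=1$ removes the outcomes from the second moment. The same coupling also gives the mean, for which~\cite{Ding2026} needs a separate proposition.

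The statement of \textbf{Proposition}~\ref{prop:moments} is due to~\cite{Huang2020}. The light cone, the shift rule, and the median argument are standard, and we proved them only to keep the paper self-contained. Our part is the coupling in Eq.~\eqref{eq:coupling}, which to our knowledge has not been used for this bound. We do not claim that the base 4 is optimal. The sharper second-moment bound $(1+1/\sqrt{2})^{m}\,\Tr[A^{2}]$ has recently been announced, with a machine-checked one-qubit step~\cite{Senge2026}. We have not examined its proof, and \textbf{Theorem}~\ref{thm:size} does not need it.

\section{Conclusion}
\label{sec:conclusion}

We gave an elementary proof of the bound on the shadow size for federated unlearning of quantum data. Random masking shows that a snapshot is an average of estimators that each use a single Pauli measurement. The orthogonality of the Pauli strings then gives its mean and bounds its variance, and Chebyshev's inequality with a median gives the theorem.

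\end{document}
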